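# A Short Proof of Asymptotic Normality for the Band-excluded U-statistic

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the central limit theorem of Zhang, Chen and Qiu (2025) for the band-excluded U-statistic, which compares the means of two high-dimensional time series. The samples are independent and of comparable sizes. They follow a linear innovation model with bounded eighth moments, whose moments factorize across coordinates up to order four, and their long-run covariances satisfy a trace condition. The innovations are β-mixing uniformly in the dimension, with $\sum_k k^2\beta(k)^{1/2}<\infty$. The exclusion bandwidth diverges and is at most one third of the smaller sample size. These conditions follow from the original ones and place no upper bound on the dimension. The proof rests on one variance inequality for quadratic forms, and uses neither a coupling construction nor a martingale central limit theorem.

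*Key words and phrases:* β-mixing, high dimensionality, quadratic forms, two-sample mean test, U-statistics.

## 1. Introduction

Economic and environmental panels often record many variables over time, and a basic question is whether two such panels have the same mean. Tests based on the squared distance between the means are calibrated by a central limit theorem, which must accommodate dependence both over time and across variables.

For independent data, Bai and Saranadasa (1996) and Chen and Qin (2010) obtained normal limits for $L_2$-type statistics. Wang and Xu (2022) treated general covariances by the Lindeberg principle, using a fourth-moment inequality for quadratic forms. For time series, Ayyala et al. (2017) studied $m$-dependent Gaussian data, and Wang and Shao (2020) studied a self-normalized one-sample test under physical dependence. Hu, Wang and Feng (2025) considered the one-sample null for linear processes with $p=O(n)$. Wang et al. (2026) obtained limits for quadratic CUSUM statistics under sub-Gaussian tails, bounded eigenvalues and cumulant conditions up to order eight.

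Zhang, Chen and Qiu (2025), hereafter ZCQ, proposed a two-sample band-excluded U-statistic (BEU-statistic). Their Theorem 1 gives its asymptotic normality under both null and alternative hypotheses, and is not covered by the results above. Their proof, the only one known to us, forms large and small blocks, couples the large blocks with independent copies, and applies a martingale central limit theorem. Our comparison is with the outline in their Section 3, as we have not seen their supplement.

In this study, we stack both samples in one vector $z$ and write the statistic as a quadratic polynomial in $z$. The inequality
$$
\operatorname{Var}(z^TBz+y^Tz)\le C(\|B\|^2+\|y\|^2), \tag{1.1}
$$
with $\|\cdot\|$ the Frobenius norm, then does three jobs. It bounds the bias, without any factor involving the dimension. It reduces the discarding of terms to counting matrix entries. It also shows that the variance contributed by each block of time, given the past, is nearly constant. A one-step recursion for the characteristic function finishes the proof. No expansion of moments beyond order four is needed, and the null and all alternatives are handled together.

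The tools are classical. Blocks with gaps, which we retain, are due to Bernstein (1927). The recursion is the successive conditioning argument of Bernstein and Lévy (1937) that underlies martingale limit theory. Lemma 1 is an $L_2$ form of Lemma 1 of Yoshihara (1976). Splitting a moment at its largest time gap is standard (Doukhan and Louhichi, 1999), and Yaskov (2015) proved inequalities of the type (1.1) for weakly dependent sequences. The bias bound uses a relation between means, variances and total variation, whose sharp form is in Nishiyama (2022). Our contribution is to combine these tools into a short proof for the BEU-statistic.

Section 2 lists the assumptions, and Section 3 states the results. Complete proofs are in the Supplementary Material below. Variance estimation and power are not considered.

## 2. Preliminaries

We observe $p$-dimensional series $\{X_{i,t}\}_{t=1}^{n_i}$ with means $\mu_i$, for $i=1,2$. Put $n=n_1+n_2$ and $\delta=\mu_1-\mu_2$. The dimensions, means and distributions may all vary with $n$, and limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm.

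**Assumption 1.** $n_1/n\to\kappa_0\in(0,1)$.

**Assumption 2.** $X_{i,t}=\mu_i+\Gamma_iZ_{i,t}$, where $\Gamma_i$ is a $p\times r$ matrix and the processes $\{Z_{1,t}\}_{t\in\mathbb Z}$ and $\{Z_{2,t}\}_{t\in\mathbb Z}$ are independent. Each scalar series $\{Z_{i,t,j}\}_t$ is centered and second-order stationary, with long-run variance one and $\mathrm EZ_{i,t,j}^8\le\Delta_z$ for a fixed $\Delta_z$. The expectation of a product of at most four entries of $\{Z_{i,t}\}_t$, repetitions allowed, factorizes over the distinct coordinates $j$.

For independent samples, taking the two innovation processes independent does not change the law of the data. The matrices $\Sigma^z_{i,k}=\operatorname{Cov}(Z_{i,t+k},Z_{i,t})$ are diagonal and sum over $k\in\mathbb Z$ to the identity. Hence the long-run covariance of sample $i$ is $\Sigma_i=\Gamma_i\Gamma_i^T$. We assume throughout that $\Sigma_1+\Sigma_2\ne0$.

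The mixing coefficients of the innovations are
$$
\beta_i^z(k)=\sup_t\mathrm E\sup_{D\in\sigma(Z_{i,s}:\,s\ge t+k)}\big|\mathbb P(D\mid Z_{i,s},\,s\le t)-\mathbb P(D)\big|.
$$

**Assumption 3.** $\max_i\beta_i^z(k)\le\beta(k)$ for all $k\ge1$, where the sequence $\beta$ does not depend on $n$, $p$ or $r$, and $\sum_kk^2\beta(k)^{1/2}<\infty$. We set $\beta(0)=1$.

**Assumption 4.** $\operatorname{tr}(\Sigma_i^4)=o[\operatorname{tr}^2\{(\Sigma_1+\Sigma_2)^2\}]$ for $i=1,2$.

These four assumptions follow from Assumptions 1(i), 2, 3 and 6 of ZCQ, respectively. ZCQ require factorization up to order eight and exponential mixing, whereas $\beta(k)=O(k^{-\gamma})$ with $\gamma>6$ suffices here. We do not use their Assumptions 1(ii), 4 and 5, or their condition $\log p=o(n)$. Assumption 4 enters only through
$$
\epsilon:=\frac{\max_i\|\Sigma_i\|_{\rm op}}{\|\Sigma_1+\Sigma_2\|}\to0, \tag{2.1}
$$
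which holds because $\|\Sigma_i\|_{\rm op}^4\le\operatorname{tr}(\Sigma_i^4)$.

## 3. BEU-statistic

For an integer bandwidth $b\ge1$, let $n_i(b)=(n_i-b)(n_i-b+1)$. The BEU-statistic is
$$
T(b)=\sum_{i=1}^2\frac1{n_i(b)}\sum_{|s-t|\ge b}X_{i,s}^TX_{i,t}-\frac2{n_1n_2}\sum_{s=1}^{n_1}\sum_{t=1}^{n_2}X_{1,s}^TX_{2,t}.
$$
We require only that
$$
b\to\infty\quad\text{and}\quad b\le\min(n_1,n_2)/3. \tag{3.1}
$$
The conditions $b=o(n)$ and $b\ge c_1(\log n+\log p)$ of ZCQ imply (3.1) for large $n$, whatever the value of $c_1>0$.

Within sample $i$, observation $t$ is paired with $d_{i,t}=(t-b)_++(n_i-b+1-t)_+$ others. Let $e_{i,t}=d_{i,t}/n_i(b)-1/n_i$, so that $\sum_te_{i,t}=0$. Define
$$
\sigma^2=\sum_{i=1}^2\frac{2\operatorname{tr}(\Sigma_i^2)}{n_i(b)}+\frac{4\operatorname{tr}(\Sigma_1\Sigma_2)}{n_1n_2}+\sum_{i=1}^2\frac{4\delta^T\Sigma_i\delta}{n_i}+4\sum_{i=1}^2\mu_i^T\Sigma_i\mu_i\sum_{t=1}^{n_i}e_{i,t}^2. \tag{3.2}
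$$

**Proposition 1.** *Under Assumptions 1–3 and (3.1),*
$$
\mathrm E\{T(b)\}=\|\delta\|^2+o(\sigma)\quad\text{and}\quad\operatorname{Var}\{T(b)\}=\sigma^2\{1+o(1)\}.
$$

The last term of (3.2) arises because observations near the ends of a sample have more partners than those in the middle. When it is negligible, we recover the variance formula of ZCQ. Let $M_\infty=\Sigma_1/\kappa_0+\Sigma_2/(1-\kappa_0)$.

**Corollary 1.** *Under the conditions of Proposition 1, if $b=o(n)$ and $b^3\max_i\mu_i^T\Sigma_i\mu_i=o\{n^2\operatorname{tr}(M_\infty^2)\}$, then*
$$
\operatorname{Var}\{T(b)\}=\{2n^{-2}\operatorname{tr}(M_\infty^2)+4n^{-1}\delta^TM_\infty\delta\}\{1+o(1)\}.
$$

Proposition 1 of ZCQ states this formula without the condition on $\mu_i$, but some such condition is needed. Take i.i.d. standard normal innovations, $\Gamma_i=I_p$, $\mu_1=\mu_2=(1,\ldots,1)^T$, $n_1=n_2$, $p=n$ and $b=\lfloor n^{3/4}\rfloor$. All their assumptions hold, and the formula has order $n^{-1}$. By (S.9) below, the last term of (3.2) has order $n^{-3/4}$. Their Theorem 1 is standardized by the exact variance, and our proof shows that it remains true in such cases.

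**Theorem 1.** *Under Assumptions 1–4 and (3.1), for arbitrary $\mu_1$ and $\mu_2$,*
$$
\frac{T(b)-\|\mu_1-\mu_2\|^2}{\sqrt{\operatorname{Var}\{T(b)\}}}\xrightarrow{d}N(0,1).
$$
*In particular, Theorem 1 of ZCQ holds.*

The absence of a growth condition on $p$ reflects the strength of mixing that is uniform in the dimension. Inequality (S.8) below, with $F=\Gamma_i^T\Gamma_i$, bounds the trace of the lag-$k$ autocovariance by $C\beta(k)^{1/2}\|\Sigma_i\|$ once $\beta(k)\le1/4$. Thus a growing number of independent AR(1) coordinates with a fixed nonzero coefficient satisfies neither our Assumption 3 nor that of ZCQ, whose constants are fixed. See also Han and Wu (2023).

## Supplementary Material

Throughout, $n$ is sufficiently large, and $C$ denotes constants depending only on $\kappa_0$, $\Delta_z$ and the sequence $\beta$.

### S1. Representation of the statistic

Place the second sample after the first, so that $(z_1,\ldots,z_n)=(Z_{1,1},\ldots,Z_{1,n_1},Z_{2,1},\ldots,Z_{2,n_2})$. Let $z\in\mathbb R^{nr}$ be the stacked vector and $\Omega=\operatorname{Var}(z)$. Subscripts $t$ and $st$ denote blocks of sizes $r$ and $r\times r$. For a set $I$ of times, $\Pi_I$ is the projection that keeps the blocks in $I$.

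Substituting the model into $T(b)$ gives
$$
W:=\{T(b)-\|\delta\|^2\}/\sigma=z^TAz+v^Tz,
$$
where $A$ is the symmetric matrix with
$$
\sigma A_{st}=\begin{cases}n_i(b)^{-1}\mathbf 1(|s-t|\ge b)\,\Gamma_i^T\Gamma_i,& s,t\text{ in sample }i,\\ -(n_1n_2)^{-1}\Gamma_i^T\Gamma_{i'},& s\text{ in sample }i,\ t\text{ in sample }i'\neq i.\end{cases}
$$
The block of $\sigma v$ for observation $t$ of sample $i$ is $2\Gamma_i^T\{(-1)^{i-1}\delta/n_i+e_{i,t}\mu_i\}$.

Because $\|\Gamma_i^T\Gamma_{i'}\|^2=\operatorname{tr}(\Sigma_i\Sigma_{i'})$ and $\sum_te_{i,t}=0$, definition (3.2) says that $2\|A\|^2+\|v\|^2=1$. Also, $n_i(b)\ge(2n_i/3)^2$ and $\sigma\ge\|\Sigma_1+\Sigma_2\|/n$, so
$$
\|A_{st}\|\le C/n,\qquad\|A_{st}\|_{\rm op}\le C\epsilon/n. \tag{S.1}
$$

Split each sample into its first $b$ times, its last $b$ times, and the rest. This gives six *segments*, each of length at least $b$, on each of which $v_t$ is affine in $t$. On a segment of length $L$,
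$$
\|v_t\|^2\le16/L\le16/b. \tag{S.2}
$$
Indeed, the maximum $M$ of $\|v_t\|$ on the segment is attained at an endpoint, and each increment has norm at most $2M/(L-1)$. Hence $\|v_t\|\ge M/2$ at $L/4$ or more times, and $LM^2/16\le\|v\|^2\le1$.

### S2. Lemmas

**Lemma 1.** *Let $\xi$ and $\eta$ be finite collections of entries of $z$, or of one process $\{Z_{i,t}\}$, at times at most $t$ and at least $t+k$, respectively, where $k\ge1$. Let $\eta^*$ be a copy of $\eta$ independent of $\xi$. For any complex-valued $h$ with finite second moments,*
$$
|\mathrm Eh(\xi,\eta)-\mathrm Eh(\xi,\eta^*)|^2\le2\beta(k)\{\mathrm E|h(\xi,\eta)|^2+\mathrm E|h(\xi,\eta^*)|^2\}.
$$

*Proof.* Let $P$ and $P^*$ be the laws of $(\xi,\eta)$ and $(\xi,\eta^*)$. For a single process, conditioning on $\xi$ gives $|P(D)-P^*(D)|\le\beta(k)$ for every Borel set $D$. The same holds for $z$, because at most one sample has entries on both sides of the gap, and the other sample contributes the same independent factor to both laws. Thus the measure $|P-P^*|$ has mass at most $2\beta(k)$, and it is dominated by $P+P^*$. Apply the Cauchy–Schwarz inequality to $\int|h|\,d|P-P^*|$. ∎

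Put $\tau(k)=\sum_{g\ge k/3}(g+1)^2\beta(g)^{1/2}$. By Assumption 3, $\tau(0)<\infty$ and $\tau(k)\to0$.

**Lemma 2.** *We have $\|\Omega\|_{\rm op}\le C$. Let $k\ge0$, and let $B$ be symmetric with $B_{st}=0$ whenever $s,t$ lie in the same sample and $|s-t|<k$. Then, for every vector $y$,*
$$
\big|\operatorname{Var}(z^TBz+y^Tz)-2\operatorname{tr}(B\Omega B\Omega)-y^T\Omega y\big|\le C\tau(k)(\|B\|^2+\|y\|^2). \tag{S.3}
$$
*Consequently, (1.1) holds for every square matrix $B$, and for every matrix $F$ with $nr$ columns,*
$$
\mathrm E\|Fz\|^4\le C\|F\|^4. \tag{S.4}
$$

*Proof.* Index the scalar entries of $z$ by $\alpha$. Let $\kappa(\alpha_1,\ldots,\alpha_\nu)$ be the joint cumulant of $\nu\in\{2,3,4\}$ entries. It is a fixed polynomial in their mixed moments, and it vanishes if the entries split into two independent groups. By Assumption 2, these moments are the same as if the $2r$ scalar series were independent. Hence $\kappa=0$ unless all the entries come from one scalar series.

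For entries from one series, order their times and let $g$ be the largest gap between consecutive times. If $g\ge1$, replace the entries after that gap by an independent copy. The cumulant becomes zero. By Lemma 1, Hölder's inequality and the eighth-moment bound, each mixed moment is bounded and changes by at most $C\beta(g)^{1/2}$. Therefore $|\kappa|\le C\beta(g)^{1/2}$, which also holds when $g=0$.

For a fixed $\alpha_1$, at most $C(g+1)^2$ tuples from its series have largest gap $g$. If the times span a distance of at least $k$, then $g\ge k/3$. Thus
$$
\sup_{\alpha_1}\sum_{\alpha_2,\ldots,\alpha_\nu:\ \text{span}\,\ge k}|\kappa(\alpha_1,\ldots,\alpha_\nu)|\le C\tau(k). \tag{S.5}
$$
The case $\nu=2$, $k=0$ bounds the absolute row sums of the symmetric matrix $\Omega$, and hence its operator norm.

Since $z$ is centered, the expression inside the absolute value in (S.3) equals
$$
\sum B_{\alpha_1\alpha_2}B_{\alpha_3\alpha_4}\kappa(\alpha_1,\ldots,\alpha_4)+2\sum B_{\alpha_1\alpha_2}y_{\alpha_3}\kappa(\alpha_1,\alpha_2,\alpha_3).
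$$
Every nonzero term has span at least $k$. Bound each product of two coefficients by the sum of their squares. Then (S.5) and the symmetry of cumulants give (S.3).

Symmetrizing $B$ and taking $k=0$ gives (1.1). Finally, $\|Fz\|^2=z^TF^TFz$ has mean at most $C\|F\|^2$ and variance at most $C\|F^TF\|^2\le C\|F\|^4$, which proves (S.4). ∎

The next lemma shows that $\Omega$ acts almost as the identity on our coefficients.

**Lemma 3.** *For intervals $I,J$ of times, let $B=\Pi_JA\Pi_I$ and $y=\Pi_Jv$. Then*
$$
\big|\operatorname{tr}(B^T\Omega B\Omega)-\|B\|^2\big|+\big|y^T\Omega y-\|y\|^2\big|\le Cb^{-1/2}. \tag{S.6}
$$

*Proof.* Let $x=(x_t)$ be a block vector or block column that is affine in $t$ on an interval within sample $i$, and zero elsewhere. Extend it by zero to $t\in\mathbb Z$. Then $\sum_t\|x_{t+1}-x_t\|\le4\max_t\|x_t\|$.

Since $\sum_k\Sigma^z_{i,k}$ is the identity,
$$
(\Omega x-x)_t=\sum_k\Sigma_{i,k}^z(x_{t-k}-x_t)
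$$
for $t$ in sample $i$, and the other blocks vanish. The matrices $\Sigma^z_{i,k}$ are diagonal, so Lemma 1 gives $\|\Sigma^z_{i,k}\|_{\rm op}\le C\beta(|k|)^{1/2}$. Hence
$$
\|\Omega x-x\|\le C\sum_k|k|\,\beta(|k|)^{1/2}\max_t\|x_t\|\le C\max_t\|x_t\|. \tag{S.7}
$$

The vector $y$ is a sum of at most six such pieces, so (S.2) gives $\|\Omega y-y\|\le Cb^{-1/2}$. Each of the $n$ block columns of $B$, and of $B^T$, is a sum of at most three constant pieces. By (S.1), $\|\Omega B-B\|$ and $\|B\Omega-B\|$ are at most $Cn^{-1/2}$, and therefore $\|\Omega B\Omega-B\|\le Cn^{-1/2}$. As $\|B\|,\|y\|\le1$, the Cauchy–Schwarz inequality gives (S.6). ∎

### S3. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* By (S.3) with $k=b$, and Lemma 3 with $I=J=\{1,\ldots,n\}$,
$$
\operatorname{Var}(W)=2\|A\|^2+\|v\|^2+O\{\tau(b)+b^{-1/2}\}\to1.
$$

For the mean, fix an $r\times r$ matrix $F$ and times $s,t$ with $k=|s-t|$ and $\beta(k)\le1/4$. Let $a=\mathrm E(z_s^TFz_t)$. By (1.1), the second moment of $z_s^TFz_t$ is at most $a^2+C\|F\|^2$. If $z_t$ is replaced by an independent copy, the mean becomes zero, and the second moment is at most $\|\Omega\|_{\rm op}^2\|F\|^2$. Lemma 1 therefore gives $a^2\le2\beta(k)(a^2+C\|F\|^2)$. Absorbing $a^2$ into the left side,
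$$
|\mathrm E(z_s^TFz_t)|\le C\beta(k)^{1/2}\|F\|. \tag{S.8}
$$

Take $F=A_{st}$. Only pairs in the same sample at lags $k\ge b$ have nonzero mean, and there are at most $2n$ pairs at each lag. By (S.1),
$$
\zeta:=\sum_{s,t}|\mathrm E(z_s^TA_{st}z_t)|\le C\sum_{k\ge b}\beta(k)^{1/2}\to0.
$$
In particular, $\mathrm EW\to0$. ∎

*Proof of Corollary 1.* The sum $n_i(b)^2\sum_te_{i,t}^2$ is the sum of squared deviations of the $d_{i,t}$ from their average. The first $b$ of the $d_{i,t}$ are consecutive integers, and their squared deviations from $n_i-2b+1$, over all $t$, sum to $2\sum_{j<b}j^2$. Hence
$$
(b^3-b)/12\le n_i(b)^2\sum_te_{i,t}^2\le2b^3/3. \tag{S.9}
$$
The last term of (3.2) is thus $o\{n^{-2}\operatorname{tr}(M_\infty^2)\}$. In the other terms, use $n_i(b)\sim n_i^2$ and Assumption 1. ∎

### S4. Proof of Theorem 1

By Proposition 1, it suffices to show that $W\xrightarrow{d}N(0,1)$.

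Let $m=\lfloor b^{1/3}\rfloor$. Cut each segment into $m$ intervals whose lengths differ by at most one, and label them $I_1,\ldots,I_{6m}$ in time order. An interval cut from a segment of length $L$ has between $m^2$ and $2L/m$ points. Let $J_\ell$ be $I_\ell$ without its first $m$ points, and let $H_\ell=I_1\cup\cdots\cup I_{\ell-1}$. Define
$$
B_\ell=2\Pi_{J_\ell}A\Pi_{H_\ell},\qquad y_\ell=\Pi_{J_\ell}v,\qquad\omega_\ell=\|B_\ell\|^2+\|y_\ell\|^2,
$$
$$
u_\ell=B_\ell z+y_\ell,\qquad S_\ell=u_1^Tz+\cdots+u_\ell^Tz,\qquad S_0=0.
$$
The matrix $B_\ell$ has at most $2n^2/m$ nonzero blocks. Its squared operator norm is at most the sum of the squared operator norms of those blocks. Thus (S.1) and (S.2) give
$$
\omega_\ell\le C/m,\qquad\|B_\ell\|_{\rm op}^2\le C\epsilon^2/m. \tag{S.10}
$$

*Step 1: discarded terms.* Let $G$ be the set of the $6m^2$ deleted times. Then
$$
W-S_{6m}=z^TRz+(\Pi_Gv)^Tz,
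$$
where $R$ keeps those blocks $A_{st}$ for which $s,t$ lie in the same $I_\ell$, or $\max(s,t)\in G$. There are at most $2n^2/m+12nm^2\le14n^2/m$ such pairs. By (S.1) and (S.2),
$$
\|R\|^2+\|\Pi_Gv\|^2\le C/m.
$$
So $W-S_{6m}$ has variance at most $C/m$ by (1.1), and its mean is at most $\zeta$ in absolute value. Hence $W-S_{6m}\to0$ in probability.

The summands in $A=R+\frac12\sum_\ell(B_\ell+B_\ell^T)$ have disjoint supports, so we also have
$$
\sum_\ell\omega_\ell=1-2\|R\|^2-\|\Pi_Gv\|^2\to1. \tag{S.11}
$$

*Step 2: conditional variances.* The variable $Q_\ell=u_\ell^T\Omega u_\ell$ is again a quadratic polynomial in $z$. Lemma 3 gives
$$
\mathrm EQ_\ell=\operatorname{tr}(B_\ell^T\Omega B_\ell\Omega)+y_\ell^T\Omega y_\ell=\omega_\ell+O(b^{-1/2}).
$$
By (1.1) and (S.10),
$$
\operatorname{Var}(Q_\ell)\le C\big(\|B_\ell^T\Omega B_\ell\|^2+\|B_\ell^T\Omega y_\ell\|^2\big)\le C\|B_\ell\|_{\rm op}^2\,\omega_\ell\le C\epsilon^2/m^2.
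$$
Moreover, (S.4) gives $\mathrm E\|u_\ell\|^4\le C\omega_\ell^2$. Therefore
$$
\mathrm E|Q_\ell-\omega_\ell|\le C(\epsilon/m+m^{-3/2}),\qquad\mathrm E\|u_\ell\|^3\le Cm^{-3/2}. \tag{S.12}
$$

*Step 3: recursion.* Fix $\theta\in\mathbb R$, write $\iota=\sqrt{-1}$, and put $\phi_\ell=\mathrm Ee^{\iota\theta S_\ell}$. The $O$-terms below may depend on $\theta$, but are uniform in $\ell$. Let $z^*$ be an independent copy of $z$.

Both $S_{\ell-1}$ and $u_\ell$ are functions of the $z_t$ with $t\in H_\ell$. The vector $u_\ell$ is supported on $J_\ell$, which begins more than $m$ steps later. By Lemma 1, and since $\beta(m)^{1/2}\le Cm^{-2}$,
$$
\phi_\ell=\mathrm E\big(e^{\iota\theta S_{\ell-1}}e^{\iota\theta u_\ell^Tz^*}\big)+O(m^{-2}).
$$
Given $z$, the variable $u_\ell^Tz^*$ has mean zero and variance $Q_\ell$. By (S.4), its third absolute moment is at most $C\|u_\ell\|^3$. Taylor's formula, (S.12) and $\omega_\ell^2\le Cm^{-2}$ now give
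$$
\begin{aligned}
\phi_\ell&=\mathrm E\big\{e^{\iota\theta S_{\ell-1}}(1-\theta^2Q_\ell/2)\big\}+O(m^{-3/2})\\
&=e^{-\theta^2\omega_\ell/2}\,\phi_{\ell-1}+O(\epsilon/m+m^{-3/2}).
\end{aligned}
$$
The multipliers are at most one, so the $6m$ errors add. By (2.1) and (S.11),
$$
\phi_{6m}=\exp\Big(-\frac{\theta^2}2\sum_\ell\omega_\ell\Big)+O(\epsilon+m^{-1/2})\to e^{-\theta^2/2}.
$$
Thus $S_{6m}\xrightarrow{d}N(0,1)$ by Lévy's continuity theorem. Step 1 and Slutsky's lemma complete the proof. ∎
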